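# An inverse-free proximal point algorithm for general complementarity problems and the global complexity of Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the general complementarity problem $g(x)\ge0$, $F(x)\ge0$, $g(x)^TF(x)=0$. We assume that $F$ is monotone and Lipschitz relative to $g$, and that the Jacobian of $g$ is $M$-Lipschitz with singular values in $[\sigma,K\sigma]$. We give a logarithmic-quadratic proximal (LQP) method that uses $F$, $g$ and $g'$, but not $g^{-1}$, and converges whenever a solution exists. Its inner procedure halves a residual $r$ of the equation $g(x)=y$ in $O(1+H^{1-1/(100K^2)})$ evaluations, where $H=Mr/\sigma^2$. The known bound for the damped Newton method is $O(1+H)$. We also prove that, for large $K$ and in sufficiently high dimension, every method needs $K^{-1}H^{1-K^{-c}}$ evaluations, where $c>0$ is an absolute constant. This holds even for randomized methods that use derivatives of all orders. Thus linear dependence on $H$ can be improved for each fixed $K$, and it is optimal up to a power of $\log H$ once $K$ is a suitable power of $\log H$.

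**Keywords:** General complementarity problems, Logarithmic-quadratic proximal method, Newton's method, Oracle complexity.

**2020 AMS Classification:** 90C33, 65H10, 68Q25.

## 1. Introduction

Given $F,g:\mathbb R^n\to\mathbb R^n$, the general complementarity problem of Noor [12] asks for a vector $x$ with
$$g(x)\ge0,\qquad F(x)\ge0,\qquad g(x)^TF(x)=0.\tag{1.1}$$
For $g=I$, the LQP method of Auslender, Teboulle and Ben-Tiba [5] has led to explicit prediction-correction schemes [4, 7, 9]. Bnouhachem, Noor, Khalfaoui and Sheng [7] gave such a scheme for co-coercive $F$ and asked for a proximal point method for (1.1).

The natural assumption is that $F$ is monotone relative to $g$. The substitution $z=g(x)$ then gives an ordinary monotone problem, but every iteration requires $g^{-1}$. Recent methods for monotone pairs of operators [1, 10] likewise take an inverse or a warped resolvent as given. The cost of this inversion cannot be ignored, since for $F=g$ problem (1.1) is the equation $g(x)=0$.

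Suppose that $g'$ is $M$-Lipschitz and $\|g'(x)^{-1}\|\le1/\sigma$ everywhere. Starting from a residual $r$, the damped Newton method reaches its region of quadratic convergence in $O(H)$ steps, where
$$H=Mr/\sigma^2$$
is the Kantorovich number; see Polyak and Tremba [14]. Nesterov's modified Gauss–Newton method [11] has a bound of the same order. Lower bounds for higher-order methods are known in convex minimization [3], for stationary points [8] and for monotone variational inequalities [16]. For regular equations without monotonicity, we know of no earlier bound that is sublinear in $H$, and of no lower bound close to $H$.

This paper gives both, in terms of a number $K$ with $\|g'(x)\|\le K\sigma$.

* A recursive secant predictor reduces $O(1+H)$ to $O(1+H^{1-1/(100K^2)})$. The constant is absolute, and $K$ need not be known (Theorem 4.1).
* With this predictor we obtain a convergent LQP method for solvable problems (1.1) in which $F$ is monotone and Lipschitz relative to $g$. It solves linear systems with $g'(x)$ and never evaluates $g^{-1}$ (Theorem 4.3).
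* For large $K$ and sufficiently large $n$, every method needs $K^{-1}H^{1-K^{-c}}$ evaluations to halve the residual, already when $F=g$ (Theorem 5.1).

Let $\gamma^*(K)$ be the infimum of the exponents of $H$ that can be guaranteed independently of the dimension. For all large $K$ these results give
$$\frac1{100K^2}\le1-\gamma^*(K)\le\frac1{K^{c}}.\tag{1.2}$$
Under the classical assumptions, which place no bound on $K$, they show that the damped Newton method is optimal in high dimension up to a power of $\log H$.

Several ingredients come from earlier work. Secant predictors are standard in continuation [2]. Our upper bound uses the principle that a Lipschitz curve in a Euclidean space is almost straight at most scales; compare [6]. The outer iteration is an inexact LQP extragradient scheme in the spirit of [4, 9]. The passage from a chain of hidden coordinates to a lower bound for randomized methods follows [8, 15]. The main new construction is a chain of almost linear length whose Jacobian is well conditioned on the whole space.

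## 2. Preliminaries

Norms are Euclidean, $P_+$ is the projection onto $\mathbb R^n_+$, and minima of vectors are componentwise. We use the following assumptions.

**(A1)** The map $g$ is continuously differentiable, $g'$ is $M$-Lipschitz, and $\|g'(x)^{-1}\|\le1/\sigma$ and $\|g'(x)\|\le K\sigma$ for all $x$.

**(A2)** Problem (1.1) has a solution. There are $m\ge0$ and $L>0$ such that, for all $x,x'$,
$$\langle F(x)-F(x'),g(x)-g(x')\rangle\ge m\|g(x)-g(x')\|^2,\qquad \|F(x)-F(x')\|\le L\|g(x)-g(x')\|.$$

The inequalities in (A2) hold with $m=0$ if $F$ is co-coercive relative to $g$. By Hadamard's theorem [13], (A1) makes $g$ a diffeomorphism of $\mathbb R^n$, and $g^{-1}$ is $(1/\sigma)$-Lipschitz. Put $r_0=\sigma^2/M$.

**2.1. Lemma.** *Assume (A1). Let $r=\|g(x)-y\|>0$, $t=\min\{1,r_0/r\}$ and*
$$x^+=x-t\,g'(x)^{-1}(g(x)-y).\tag{2.1}$$
*Then $\|g(x^+)-y\|$ is at most $r-r_0/2$ if $r\ge r_0$, and at most $r^2/(2r_0)$ if $r\le r_0$.*

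*Proof.* Taylor's formula gives $\|g(x^+)-y\|\le(1-t)r+t^2r^2/(2r_0)$. □

**2.2. Lemma.** [5, 9] *Let $0<\mu<1$, $z>0$ and $q\in\mathbb R^n$. Let $\tilde z$ be the positive solution of*
$$q+\tilde z-(1-\mu)z-\mu\operatorname{diag}(z)^2\tilde z^{-1}=0.\tag{2.2}$$
*Then, for every $w\ge0$,*
$$\langle w-\tilde z,q\rangle\ge\tfrac{1+\mu}2\big(\|\tilde z-w\|^2-\|z-w\|^2\big)+\tfrac{1-\mu}2\|z-\tilde z\|^2.$$

## 3. The proposed method

The following recursive procedure returns a point $x'$ with $\|g(x')-y\|\le r_0$.

**Procedure** $\operatorname{Reach}(x,y)$. Put $r=\|g(x)-y\|$.

1. If $r\le4r_0$, apply (2.1) until the residual is at most $r_0$, and return the resulting point.
2. Otherwise compute $u=\operatorname{Reach}\big(x,\frac12(g(x)+y)\big)$ and $w=2u-x$.
3. If $\|g(w)-y\|\le r/6$, return $\operatorname{Reach}(w,y)$. Otherwise return $\operatorname{Reach}(u,y)$.

The procedure $\operatorname{Solve}(x,y,\delta)$ calls $\operatorname{Reach}(x,y)$ and then applies (2.1) until the residual is at most $\delta$.

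The method for (1.1) is as follows.

**Step 0.** Choose $\mu\in(0,1)$, $\delta_0>0$, $z^0>0$ and $\tilde x^{-1}\in\mathbb R^n$. Put
$$\kappa=\frac{1-\mu}{1+\mu},\qquad \alpha=\frac{\sqrt\kappa}{2L},\qquad \delta_k=2^{-k}\delta_0,$$
and set $k=0$.

**Step 1.** Compute $x^k=\operatorname{Solve}(\tilde x^{k-1},z^k,\delta_k)$.

**Step 2 (prediction).** With $s=(1-\mu)z^k-(1+\mu)\alpha F(x^k)$, compute
$$\tilde z^k_j=\tfrac12\Big(s_j+\sqrt{s_j^2+4\mu(z_j^k)^2}\Big),\qquad \tilde x^k=\operatorname{Solve}(x^k,\tilde z^k,\delta_k).$$

**Step 3 (correction).** Compute
$$z^{k+1}=\tfrac12z^k+\tfrac12P_+[z^k-\alpha F(\tilde x^k)].$$
Increase $k$ by one and return to Step 1.

**3.1. Remark.** The predictor solves (2.2) with $z=z^k$ and $q=(1+\mu)\alpha F(x^k)$. All vectors $z^k$ and $\tilde z^k$ are positive.

## 4. Convergence analysis

One evaluation means computing $F$, $g$ and $g'$ at one point. Throughout this section,
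$$\gamma=1-\frac1{100K^2}.$$

**4.1. Theorem.** *Assume (A1), and let $r=\|g(x)-y\|$. Then $\operatorname{Solve}(x,y,\delta)$ uses at most*
$$C\big(1+(Mr/\sigma^2)^{\gamma}+\log\log(3+r/\delta)\big)$$
*evaluations, where $C$ is an absolute constant.*

*Proof.* Lemma 2.1 accounts for the final Newton steps, so it suffices to consider Reach. After rescaling, $\sigma=M=r_0=1$. Then $h=g^{-1}$ is $1$-Lipschitz and $g$ is $K$-Lipschitz.

If $r>4$, both recursive calls have initial residual at most $r/2+1\le3r/4$. Hence the procedure terminates, and calls with $r\le100$ cost at most an absolute constant $A\ge1$.

To a call with $r>0$ and $d=\|h(y)-x\|\le r$ we assign the potential
$$\Psi(r,d)=r^\gamma(4-d^2/r^2)\in[3r^\gamma,4r^\gamma],$$
and we put $\Psi=0$ if $r=0$. We show by induction on the depth of the recursion that the cost is at most $A\max\{1,\Psi-17\}$.

Let $r>100$, and let $\Psi_1,\Psi_2$ be the potentials of the two recursive calls. The first call has residual $r/2$, so $\Psi_1\ge18$.

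Suppose that $w$ is accepted. Since $\gamma\ge0.99$,
$$\Psi_1+4(r/6)^\gamma\le4(2^{-\gamma}+6^{-\gamma})r^\gamma\le3r^\gamma\le\Psi.$$
Moreover $4(r/6)^\gamma\ge\max\{18,\Psi_2\}$. The cost is therefore at most $1+A(\Psi-34)$.

Suppose that $w$ is rejected. Put $p=u-x$ and $q=h(y)-u$. Then $w-h(y)=p-q$, so $\|p-q\|>r/(6K)$. The parallelogram identity gives
$$\|p\|^2+\|q\|^2\ge\frac{d^2}2+\frac{r^2}{72K^2}.$$
Consequently,
$$\Psi(\tfrac r2,\|p\|)+\Psi(\tfrac r2,\|q\|)\le2^{1-\gamma}r^\gamma\Big(4-\frac{d^2}{r^2}-\frac1{36K^2}\Big)\le2^{1-\gamma}\Big(1-\frac1{144K^2}\Big)\Psi\le\Psi,$$
because $(\log2)/100<1/144$.

The first call has residual $r/2$ and distance within $1$ of $\|p\|$. The second has distance $\|q\|$ and residual within $1$ of $r/2$. On the region $r\ge1$, $0\le d\le2r$ we have $|\partial_r\Psi|\le12$ and $|\partial_d\Psi|\le4$. Thus $\Psi_1+\Psi_2\le\Psi+16$. Since also $\Psi_2\ge18$, the cost is at most
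$$1+A(\Psi+16-34)\le A(\Psi-17).\qquad\square$$

Let $x^*$ solve (1.1). We write
$$z^*=g(x^*),\qquad d_k=\|z^k-z^*\|,\qquad e_k=\|z^k-\tilde z^k\|,\qquad E(x)=\|\min\{g(x),\alpha F(x)\}\|.$$
The zeros of $E$ are the solutions of (1.1).

**4.2. Lemma.** *Under (A1) and (A2),*
$$E(x^k)\le2e_k+\delta_k,\qquad\|z^{k+1}-\tilde z^k\|\le2e_k+\delta_k,\tag{4.1}$$
$$d_{k+1}^2\le(d_k+2\delta_k)^2-\tfrac\kappa8e_k^2-\alpha m\|\tilde z^k-z^*\|^2.\tag{4.2}$$

*Proof.* We omit the index $k$ and put $\hat z=P_+[z-\alpha F(\tilde x)]$. Equation (2.2) can be written as
$$z-\alpha F(x)=\tilde z-p,\qquad p_j=\frac\mu{1+\mu}\frac{(z_j-\tilde z_j)^2}{\tilde z_j}.$$
Since $\min\{\tilde z_j,p_j\}\le|z_j-\tilde z_j|$, the point $P_+[z-\alpha F(x)]$ is within distance $e$ of $\tilde z$. Also,
$$\|F(x)-F(\tilde x)\|\le L(e+2\delta).$$
Together with $\min\{z,\alpha F(x)\}=z-P_+[z-\alpha F(x)]$ and $\alpha L\le1/2$, these facts give (4.1).

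Lemma 2.2 and the projection inequality yield
$$2\alpha\langle\hat z-\tilde z,F(x)\rangle\ge\|\tilde z-\hat z\|^2-\|z-\hat z\|^2+\kappa e^2,$$
$$2\alpha\langle z^*-\hat z,F(\tilde x)\rangle\ge\|\hat z-z^*\|^2+\|z-\hat z\|^2-d^2.$$
Applying (A2) to $g^{-1}(\tilde z)$ and $x^*$, and using $\langle\tilde z-z^*,F(x^*)\rangle\ge0$, we get
$$\langle z^*-\tilde z,F(\tilde x)\rangle\le L\delta(d+e)-m\|\tilde z-z^*\|^2.$$
Adding the first two inequalities and using Young's inequality, we obtain
$$\begin{aligned}\|\hat z-z^*\|^2+2\alpha m\|\tilde z-z^*\|^2&\le d^2-\kappa e^2+\tfrac\kappa4(e+2\delta)^2+\sqrt\kappa\,\delta(d+e)\\&\le(d+2\delta)^2-\tfrac\kappa4e^2.\end{aligned}$$
Convexity of the squared norm now gives (4.2). □

**4.3. Theorem.** *Assume (A1) and (A2). Then $\{x^k\}$ converges to a solution of (1.1). Put*
$$D=\|g(\tilde x^{-1})-z^0\|+d_0+4\delta_0,\qquad H=MD/\sigma^2,\qquad \ell_k=\log\big(k+1+\log(D/\delta_0)\big).$$

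*(i) We have $\min_{i<k}E(x^i)\le CD/\sqrt k$. The first $k$ iterations use at most $C(H^\gamma k^{1-\gamma/2}+k\ell_k)$ evaluations. Here $C$ depends only on $\mu$.*

*(ii) If $m>0$, then $E(x^k)\le CD\theta^k$. The first $k$ iterations use at most $C(H^\gamma+k\ell_k)$ evaluations. Here $C$ and $\theta<1$ depend only on $\mu$ and $m/L$.*

*Proof.* By (4.2) and $\delta_{k+1}=\delta_k/2$,
$$(d_{k+1}+4\delta_{k+1})^2\le(d_k+4\delta_k)^2-\tfrac\kappa8e_k^2.$$
Thus $d_k$ converges for every choice of $x^*$, and $\sum e_k^2\le8D^2/\kappa$. The sequence $\{x^k\}$ is bounded, and by (4.1) its cluster points solve (1.1). Taking $x^*$ to be a cluster point gives $d_k\to0$, and hence $x^k\to x^*$. The residual bound in (i) also follows from (4.1).

The first call to Solve has initial residual at most $D$. The later calls have initial residuals at most $e_k+\delta_k$ or $2e_k+2\delta_k$. The sum of the squares of these residuals is $O(D^2)$. Theorem 4.1 and Hölder's inequality give the evaluation bound in (i).

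For (ii), use $d_k^2\le2e_k^2+2\|\tilde z^k-z^*\|^2$ in (4.2) to get
$$d_{k+1}^2\le(d_k+2\delta_k)^2-\min\{\kappa/16,\alpha m/2\}\,d_k^2.$$
Hence $d_k$ decays geometrically, and so does $e_k$ by (4.2). Summing the bounds of Theorem 4.1 completes the proof. □

## 5. Worst-case problems

We now take $F=g$. Then (A2) holds with $m=L=1$, and the natural residual of (1.1) is $\|g(x)\|$. A *query* at $x$ returns $g(x)$ and all derivatives of $g$ at $x$. Queries may be adaptive and may lie anywhere in $\mathbb R^n$. Auxiliary notation in this section is independent of Sections 3 and 4.

**5.1. Theorem.** *There are absolute constants $c,K_0>0$ with the following property. Let $K\ge K_0$ and $H\ge1$, and let $n$ be sufficiently large in terms of $K$ and $H$. Then there are constants $\sigma,M>0$ and a random $C^\infty$ map $g:\mathbb R^n\to\mathbb R^n$ satisfying (A1) and $M\|g(0)\|/\sigma^2=H$ for which the following holds. If a deterministic or randomized method makes at most*
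$$K^{-1}H^{1-K^{-c}}$$
*queries, then with probability at least $9/10$ all its query points satisfy $\|g(x)\|\ge\frac12\|g(0)\|$.*

The map is built from many planar maps that act in turn on one shared coordinate. Near the origin each planar map is a quarter turn, so a query uncovers only one new coordinate. The difficulty is to keep their distortions from multiplying. We use three devices:

* Each planar map satisfies a lossless inequality on a central strip.
* Wherever a map is not a quarter turn, the maps applied after it at the same level are switched off.
* This switching is triggered only where the shared coordinate has a small derivative.

Fix an integer $B\ge100$, and put $\eta=1/B$ and $\varepsilon=\eta/96$. A quantity is *moderate* if it is at most $B^C$ for an absolute constant $C$. All auxiliary functions below are smooth and have moderate first and second derivatives.

### 5.1. A planar map

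**5.2. Lemma.** *Let $10\le\ell\le2B$. There is a smooth family $J=J^\ell_{a,b}$, $a,b\in[0,1]$, of diffeomorphisms $(u,z)\mapsto(v,y)$ of $\mathbb R^2$ with the following properties. The first and second derivatives of $J$ and $J^{-1}$, including those in $a$ and $b$, are moderate.*

*(a) $J$ is the identity if $b=1$, or if $|u|\ge\ell+1+15\eta$, or if $a=1$ and $|u|\ge\ell+2\eta$. On each half-plane $\pm z\ge3B$, the map $J-I$ is independent of $z$, and $|y|>2$.*

*(b) If $b=0$, then $J(u,z)=(z,-u)$ on*
$$\Omega_\ell=\{|u|<1+3\eta,\ |z|<\ell+\eta,\ |z-u|<\ell+2\eta\}.$$

*(c) Near points with $|v|\le2$, the map $J$ is independent of $a$. If $a=b=0$, $|u|\le1$ and $|v|\le2$, then $(u,z)\in\Omega_\ell$.*

*(d) On the strip $|u|\le1$, the differential of $J_{0,0}$ satisfies*
$$dv^2+\varepsilon\,dy^2\le du^2+\varepsilon^{-1}dz^2,\qquad du^2+\varepsilon\,dz^2\le dv^2+\varepsilon^{-1}dy^2.$$

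*Proof.* Choose even functions $e,\nu:\mathbb R\to[0,1]$ such that:

* $e(t)=1$ for $|t|\le\ell+2\eta$, and $e(t)=0$ for $|t|\ge\ell+3\eta$;
* $\nu(t)=1$ for $|t|\le\ell+3\eta$, $\nu(t)=0$ for $|t|\ge\ell+5$, and $|\nu'|\le1/4$.

Put
$$\theta=e+(1-e)\eta\nu,\qquad f(t)=\int_0^t\theta,\qquad Y(t)=\int_0^t(1-e).$$
Then $\eta\nu\le\theta\le\nu$ and $|f|\le\ell+8\eta$. On the strip $|u|\le1+3\eta$, the map $J_{0,0}$ will be given by
$$z=t+\nu(t)u,\qquad v=u+f(t),\qquad y=Y(t)-\nu(t)u.\tag{5.1}$$
We extend it to the plane as a composition $(u,z)\mapsto(u,t)\mapsto(v,t)\mapsto(v,y)$.

*First map.* Define $t$ by $z=t+\nu(t)\omega_1(u)$. Here $|\omega_1|\le2$, $\omega_1(u)=u$ on the strip, and $\omega_1(u)=0$ for $|u|\ge2$. Then $\partial z/\partial t\ge1/2$.

*Second map.* Choose $\beta_+:\mathbb R\to[0,1]$ equal to $1$ for $|u|\le1+3\eta$ and to $0$ outside $(-2,\ell+1+13\eta)$, with
$$-1/(\ell+9\eta)\le\beta_+'\le2.$$
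Let $\beta(u,t)$ equal $\beta_+(u)$ for $t\ge\eta$ and $\beta_+(-u)$ for $t\le-\eta$. In between, let it be a convex combination of these two functions with weights depending on $t$. Set $v=u+f(t)\beta(u,t)$. Then $\partial v/\partial u\ge\eta/(\ell+9\eta)$, and
$$|v|\ge|u|-\eta\quad\text{whenever }|u|\ge2.\tag{5.2}$$

*Third map.* Choose $\omega_2$ with $|\omega_2|\le2$, $\omega_2(u)=u$ on the strip, and $\omega_2'\ge\eta/10$ on $[-5B,5B]$. Choose $\psi:\mathbb R\to[0,1]$ equal to $1$ for $|v|\le\ell+1+11\eta$ and to $0$ for $|v|\ge\ell+1+12\eta$. Set
$$y=(1-\psi(v))t+\psi(v)\big[Y(t)-\nu(t)\omega_2(v-f(t))\big].$$
The $t$-derivative of the bracket is $1-e-\nu'\omega_2+\nu\theta\omega_2'$. Since $e=0$ wherever $\nu'\ne0$, this is at least $\eta/10$ on the support of $\psi$.

Each of the three formulas is increasing in the variable that it replaces. Multiplying each displacement by $1-b$ preserves this property, the lower bounds on the derivatives, and (5.2). This defines $J_{0,b}$, which is the identity for $|u|\ge\ell+1+13\eta$.

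Next choose an odd increasing diffeomorphism $\varphi$ of $\mathbb R$ with $1/\varphi'$ moderate. Require it to be the identity for $|u|\le\ell+\eta$ and for $|u|\ge\ell+1+15\eta$, and to satisfy $\varphi(\ell+1+13\eta)=\ell+2\eta$. With $\varphi_a=(1-a)I+a\varphi$, define
$$J_{a,b}=(\varphi_a\times I)\circ J_{0,b}\circ(\varphi_a\times I)^{-1}.$$
The derivative bounds, (a) and (b) follow from the formulas. The first part of (c) follows from (5.2). In the second part, (5.1) gives $|f(t)|\le3$, so $f(t)=t$ and $z=v$.

For (d), put $E=1+\nu'u$, $D=1-e-\nu'u$ and $\Delta=D+\theta\nu$. Then $E\in[\frac12,\frac32]$, $D\in[0,\frac32]$, $\Delta\in[\frac12,3]$ and $\theta\nu\le E$. Differentiating (5.1) gives
$$dv=\Big(1-\frac{\theta\nu}E\Big)du+\frac\theta E\,dz,\qquad dy=-\nu\Big(1+\frac DE\Big)du+\frac DE\,dz,$$
$$du=\Big(1-\frac{\theta\nu}\Delta\Big)dv-\frac\theta\Delta\,dy,\qquad dz=\nu\,du+\frac E\Delta(\nu\,dv+dy).$$
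Let $q=\eta\nu^2/3$. In either direction, the absolute values $(X,Z)$ of the input differentials and $(X',Z')$ of the output differentials satisfy
$$X'\le(1-q)X+2\nu Z,\qquad Z'\le4\nu X+5Z.$$
Hence $X'^2\le(1-q)X^2+12Z^2/\eta$ and $\varepsilon Z'^2\le qX^2+Z^2$. Adding these proves (d). □

### 5.2. Long chains with bounded distortion

Let $P=B^{C_0}\ge1/\varepsilon$. The absolute constant $C_0$ is fixed in the proof of Lemma 5.4.

**5.3. Definition.** A *gate* of length $N$ and radius $\rho\ge1$ is a smooth family $G_s$, $s\ge0$, of diffeomorphisms $\xi=(\tau,x)\mapsto(\tau',y)$ of $\mathbb R\times\mathbb R^N$ with the following properties. It is the identity wherever $s\ge\rho$ or $|\tau|\ge\rho$. Its differential satisfies
$$d\tau'^2+\varepsilon\|dy\|^2\le P^4ds^2+P^{12}\|d\xi\|^2,\tag{5.3}$$
$$\|d\xi\|^2\le P^4(ds^2+d\tau'^2)+P^{12}\|dy\|^2.\tag{5.4}$$
At points where $|\tau'|\le\eta\rho$, the map $G_0$ also satisfies
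$$P^8d\tau'^2+\varepsilon\|dy\|^2\le P^{12}\|d\xi\|^2,\qquad\|D_\xi^2\tau'\|\le P.\tag{5.5}$$

Write $\|\cdot\|_{\rm out}^2$ and $\|\cdot\|_{\rm in}^2$ for the left and right sides of (5.3). Let $W(G)$ be the least constant such that $\|D^2G[\zeta,\zeta]\|_{\rm out}\le W(G)\|\zeta\|_{\rm in}^2$ for all $\zeta=(ds,d\xi)$ at all points.

Every gate preserves the slab $|\tau|\le\rho$. The identity of $\mathbb R$ is a gate of length $0$ and radius $1$.

**5.4. Lemma.** *From a gate $R$ of length $N$ and radius $r$, one can construct a gate $G$ of length $B(N+1)$ and radius $(B+28)r$ with*
$$W(G)\le(1+\eta)W(R)+B^C,$$
*where $C$ is absolute.*

*Proof.* **Construction.** We measure all variables, including $s$, in units of $r$. This leaves the first-order inequalities unchanged. Second derivatives are always estimated in the original units, where those of the auxiliary maps acquire a factor $1/r\le1$.

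Put $\rho_k=10+k(1+15\eta)$ and $\rho=B+28=\rho_B+3$. Let $\Theta$ be nondecreasing, with $\Theta=0$ on $(-\infty,0]$ and $\Theta=1$ on $[1,\infty)$. Let $\pi=0$ on $(-\infty,0]$ and $\pi=1$ on $[1+10\eta,\infty)$, with $0\le\pi'\le1-\eta$. Define
$$\chi_1(y)=\rho\,\Theta(2|y|/\eta-1),\qquad\chi_2(y)=\rho\,\Theta\big((|y|-1-\eta)/\eta\big).$$

The input of $G_s$ consists of $\tau_B=\tau$ and of $(z_k,\bar x_k)\in\mathbb R\times\mathbb R^N$ for $1\le k\le B$. For $k=B,\dots,1$, step $k$ computes
$$p_k=s+\sum_{j>k}\chi_1(y_j),\qquad q_k=s+\sum_{j>k}\chi_2(y_j),\qquad s_k=\pi(p_k-\rho_{k-1}),$$
$$a_k=\Theta\Big(\frac{p_k-\rho_{k-1}-1-11\eta}\eta\Big),\qquad b_k=\Theta\Big(\frac{q_k-\rho_B-2k\eta}\eta\Big),$$
$$(u_k,\bar y_k)=R_{s_k}(\tau_k,\bar x_k),\qquad(\tau_{k-1},y_k)=J^{\rho_{k-1}}_{a_k,b_k}(u_k,z_k).$$
The output consists of $\tau'=\tau_0$ and all $(y_k,\bar y_k)$.

The parameters of every step are determined by $s$ and the output, so $G_s$ is a diffeomorphism. It is the identity if $s\ge\rho$ or $|\tau|\ge\rho$. Note that $p_k\ge q_k$, and that both are nonincreasing in $k$.

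Choose $C_0$ so that $P$ bounds the first and second derivatives of $p_k$, of the map
$$(s,(y_j)_{j>k},u_k,z_k)\mapsto(\tau_{k-1},y_k),$$
and of the inverse of this map in its last two variables. This choice does not depend on $R$.

**Local form.** Fix a point. Call step $j$ a *turn* if $q_j<\rho_B+2j\eta$ and $(u_j,z_j)\in\Omega_{\rho_{j-1}}$. For a turn, $\tau_{j-1}=z_j$ and $y_j=-u_j$ near the point. Let $k$ be the largest index that is not a turn, with $k=0$ if there is none.

We claim that all steps $j<k$ are the identity near the point. Let $k\ge2$. By the choice of parameters and Lemma 5.2(a), the claim holds in each of the following cases:

* $q_k\ge\rho_B+2k\eta$, or $|y_k|\ge1+2\eta$;
* $|\tau_{k-1}|>\rho_{k-1}$;
* $|y_k|\ge\eta$ and $|\tau_{k-1}|>\rho_{k-2}+2\eta$.

If none of these cases occurs, then $b_k=0$ and $(-y_k,\tau_{k-1})\in\Omega_{\rho_{k-1}}$. Lemma 5.2(b) and injectivity would then make step $k$ a turn. This proves the claim.

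Thus $\tau'=\tau_{k-1}$ if $k\ge1$, and $\tau'=z_1$ if $k=0$. For $j\ge\max\{k,1\}$, the vectors $\xi_j=(\tau_j,\bar x_j)$ are disjoint groups of input coordinates. If $k\ge1$, we distinguish two cases.

* **Case I:** $|\tau_k|\le1$ and $p_k\le\rho_{k-1}+1+10\eta$. Then $|u_k|\le1$, and $a_k=b_k=0$ near the point. Lemma 5.2(d) applies.
* **Case II:** otherwise. Then the copy of $R$ in step $k$ is the identity near the point.

At most one index $i\ge\max\{k,1\}$ satisfies $\rho_{i-1}\le p_i<\rho_i$. For the other indices in this range, $s_j$ and $a_j$ are locally constant. For $j>i$, we have $s_j=0$ locally. Define
$$I_1=\{j>i:|y_j|\le\eta\},\qquad I_2=\{j>k:|y_j|>1\},\qquad\Sigma^2=\sum_{j\in I_1\cup I_2}dy_j^2.$$
If $i$ does not exist, put $I_1=\emptyset$ and $ds_i=0$.

Locally, $p_i$ depends only on $s$ and the $y_j$ with $j\in I_1$, while $q_k$ depends only on $s$ and the $y_j$ with $j\in I_2$. Hence
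$$ds_i^2\le(1-\eta)^2(|ds|+P\Sigma)^2\le(1-\eta)ds^2+P^3\Sigma^2.\tag{5.6}$$
For $j\in I_1$, the copy of $R$ satisfies (5.5). For $j\in I_2$, it is locally the identity.

**Proof of (5.3).** For $j>k$, inequality (5.3) for $R$ gives
$$\varepsilon(dy_j^2+\|d\bar y_j\|^2)\le P^4ds_j^2+P^{12}\|d\xi_j\|^2.\tag{5.7}$$
We may add $(P^8-1)dy_j^2$ to the left side if $j\in I_1$, and $(P^{12}-1)dy_j^2$ if $j\in I_2$.

For step $k\ge1$, the quantity $d\tau'^2+\varepsilon(dy_k^2+\|d\bar y_k\|^2)$ is at most
$$\begin{cases}P^4ds_k^2+P^{12}\|d\xi_k\|^2+P\,dz_k^2&\text{in Case I},\\ P^2(ds^2+\Sigma^2+\|d\xi_k\|^2+dz_k^2)&\text{in Case II}.\end{cases}$$
Sum these inequalities, include the unchanged coordinates, and use (5.6). The added terms in (5.7) absorb $(P^7+P^2)\Sigma^2$. The coefficient of $ds^2$ is at most $(1-\eta)P^4+P^2\le P^4$. This proves (5.3).

**Proof of (5.4).** For $j>k$,
$$\|d\xi_j\|^2\le P^4(ds_j^2+dy_j^2)+P^{12}\|d\bar y_j\|^2.$$
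For step $k\ge1$, the quantity $\|d\xi_k\|^2+dz_k^2$ is at most
$$\begin{cases}P^4(ds_k^2+d\tau'^2)+P^5dy_k^2+P^{12}\|d\bar y_k\|^2&\text{in Case I},\\ P^2(ds^2+\Sigma^2+d\tau'^2+dy_k^2)+\|d\bar y_k\|^2&\text{in Case II}.\end{cases}$$
After summing and using (5.6), the coefficients of $ds^2$ and $d\tau'^2$ are at most $P^4$. The coefficient of each $dy_j^2$ is at most $P^7+P^5+P^2\le P^{12}$. This proves (5.4).

**Proof of (5.5).** Let $s=0$, $ds=0$ and $|\tau'|\le\eta\rho\le2$. If $k=0$, then $\tau'=z_1$, and the assertion follows from (5.6) and (5.7).

If $k\ge1$, Lemma 5.2(c) excludes Case I and shows that $a_k$ has no effect. Locally, $(\tau',y_k)$ is therefore a function of $\tau_k$, $z_k$ and the $y_j$ with $j\in I_2$. Up to sign, these are distinct input coordinates. Hence $\|D_\xi^2\tau'\|\le P$ and
$$P^8d\tau'^2+\varepsilon\,dy_k^2\le P^{10}\Big(d\tau_k^2+dz_k^2+\sum_{j\in I_2}dy_j^2\Big).$$
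Summing with (5.7) as before proves (5.5), since $P^{10}+P^7\le P^{12}-1$.

**Second derivatives.** Put $\zeta_j=(ds_j,d\xi_j)$. The properties of $I_1$ and $I_2$ give $P^8\Sigma^2\le P^{12}\|d\xi\|^2$. By (5.6),
$$\sum_j\|\zeta_j\|_{\rm in}^2\le\|\zeta\|_{\rm in}^2+P^7\Sigma^2\le(1+\eta)\|\zeta\|_{\rm in}^2.$$
Apply the second-order chain rule to the local form. Each term $D^2R[\zeta_j,\zeta_j]$ reaches the output directly through a turn or through a Case I step. Neither increases its output norm. These terms therefore contribute at most $(1+\eta)W(R)\|\zeta\|_{\rm in}^2$.

A second derivative of $R$ enters a parameter only through some $y_j=-u_j$ with $j\in I_1$. There it is bounded by (5.5). Every remaining term is a product of a bounded number of first derivatives of $R$ and derivatives of the auxiliary maps. All these factors are moderate, and so is the number of terms. Their total is at most $B^C\|\zeta\|_{\rm in}^2$. □

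### 5.3. Proof of Theorem 5.1

Apply Lemma 5.4 $j\ge1$ times, starting from the identity. We obtain a gate $G$ with
$$N\ge B^j,\qquad\rho=(B+28)^j,\qquad W(G)\le B^C(1+\eta)^j.$$
The map $G_0$ is a succession of $N$ planar steps. Number them $N,\dots,1$ in the order of execution, and let step $i$ replace the input coordinate $w_i$ by the output coordinate $y_i$. With $w_{N+1}=\tau$, define
$$\Phi(w)=(\tau',-y_1,\dots,-y_N,w_{N+2},\dots,w_n).$$
Then $\Phi(0)=0$ and
$$\|\Phi'\|\le P^7,\qquad\|(\Phi')^{-1}\|\le P^7,\qquad\|\Phi''\|\le M_0:=B^{C}(1+\eta)^j,\tag{5.8}$$
after enlarging $C$. We need three further properties.

1. If $|w_{N+1}|\le\rho$, then $|\Phi_1(w)|\le\rho$. This is preservation of the slab.

2. Let $1\le t\le N$, and suppose that $|w_i|<\eta/2$ for $t<i\le N+1$. Then $\Phi(w)-w$ vanishes beyond coordinate $t+1$ and depends only on $w_1,\dots,w_{t+1}$. Indeed, by downward induction, steps $N,\dots,t+1$ have zero parameters and are quarter turns. Their outputs contribute nothing to any later parameter.

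3. Write $\Phi=S+Q$, where $Sw=(w_{N+1},-w_1,\dots,-w_N,w_{N+2},\dots,w_n)$. Then $Q$ depends only on the first $N+1$ coordinates, and $\partial_iQ=0$ wherever $|w_i|>3B\rho$. This follows from Lemma 5.2(a), since $\chi_1$ and $\chi_2$ are constant for $|y|\ge2$. In particular, $Q$, $Q'(w)w$, $Q''(w)[w,\cdot]$ and $Q''(w)[w,w]$ are bounded, independently of $n$.

Let $U$ be a uniformly distributed orthogonal matrix with columns $U_i$. For a large number $\Lambda$, put
$$\lambda(x)=\sqrt{1+\|x\|^2/\Lambda^2},\qquad w(x)=U^Tx/\lambda(x),$$
$$g(x)=\lambda(x)U\Phi(w(x))-3\rho U_1.$$
Then $\|g(0)\|=3\rho$, $\|w(x)\|\le\Lambda$, $\|\nabla\lambda\|\le1/\Lambda$ and $\|\nabla^2\lambda\|\le1/\Lambda^2$. Moreover,
$$g'(x)=U\Phi'(w)U^T+U\big(Q(w)-Q'(w)w\big)\nabla\lambda^T.$$
By (5.8) and property 3, we can choose $\Lambda$, independently of $n$ and $U$, so that the singular values of $g'$ lie in $[\frac12P^{-7},2P^7]$ and $\|g''\|\le M_0+1$. Put $\sigma=\frac12P^{-7}$, and also require $\sigma\Lambda\ge6\rho$.

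For an absolute constant $C_1$, the map $g$ now satisfies (A1) with condition bound $B^{C_1}$, and
$$(M_0+1)\|g(0)\|/\sigma^2\le B^{C_1}(B+30)^j.\tag{5.9}$$

Suppose that $|w_{N+1}(x)|\le\rho$. If $\lambda(x)\le3/2$, property 1 gives $\langle U_1,g(x)\rangle\le-3\rho/2$. If $\lambda(x)>3/2$, then $\|x\|>\Lambda$ and $\|g(x)\|\ge\sigma\Lambda-3\rho\ge3\rho$. Thus
$$|w_{N+1}(x)|\le\rho\quad\Longrightarrow\quad\|g(x)\|\ge\tfrac12\|g(0)\|.\tag{5.10}$$

Consider a method making at most $N$ queries, and fix its random seed. In an auxiliary run, answer its $t$-th query $x^t$ with the value and derivatives of
$$x\mapsto x+\lambda(x)\sum_{i\le t+1}(\Phi-I)_i\big(w_1(x),\dots,w_{t+1}(x),0,\dots,0\big)U_i-3\rho U_1.$$
In this run, $x^t$ depends only on $U_1,\dots,U_t$. Given those columns, each $U_i$ with $i>t$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
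$$\Pr\{|w_i(x^t)|\ge\eta/2\}\le\frac{4B^2\Lambda^2}{n-N}.$$
For sufficiently large $n$, with probability at least $9/10$ none of these events occurs for $t<i\le N+1$. Property 2 then shows that the auxiliary run is the true run. By (5.10), no query halves the residual.

It remains to choose the parameters. Take $B=\lfloor K^{1/(C_1+1)}\rfloor$, and let $j$ be the largest integer with $B^{C_1}(B+30)^j\le H$. Since $\log B/\log(B+30)\ge1-30/B$,
$$B^j>B^{-C_1-1}H^{1-30/B}\ge K^{-1}H^{1-K^{-c}}$$
for $c=1/(2C_1+2)$ and all large $K$.

If $j\le0$, the theorem permits no query and is trivial. Otherwise the construction applies with $N\ge B^j$. By (5.9), the constant $M=H\sigma^2/\|g(0)\|$ is a Lipschitz constant of $g'$. This completes the proof. □

Theorems 4.1 and 5.1 give (1.2). Taking $K=(\log H)^{1/c}$ in Theorem 5.1 gives the following consequence.

**5.5. Corollary.** *There is an absolute constant $C$ such that, for all large $H$ and all sufficiently large $n$, halving the residual with probability at least $1/2$ requires $H/(\log H)^C$ queries in the worst case. This holds for randomized methods on $C^\infty$ maps that satisfy (A1) with $K\le(\log H)^C$ and have Kantorovich number $H$. By Lemma 2.1, the damped Newton method needs at most $H+1$ steps.*

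## 6. Concluding remarks and outlook

Under (A1) and (A2), the LQP approach extends to the general complementarity problem without an inverse of $g$, as asked in [7]. In high dimension, the cost of working without the inverse is a power of the Kantorovich number, and for large $K$ the best exponent is $1-K^{-\Theta(1)}$. The improvement over the damped Newton bound concerns the worst case as $H\to\infty$. We have not tested it numerically.

Three questions remain open here. We have not determined the exact power of $K$ in (1.2). We do not know whether the logarithmic factor in Corollary 5.5 is needed when $K$ is unrestricted. Finally, the bound in Theorem 4.3(i) multiplies a power of $H$ by a power of the number of outer iterations, and we do not know whether this product can be replaced by a sum.
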